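# The Critical Sample Set Size of Monte Carlo Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many samples a Monte Carlo hidden Markov model needs before its hidden state can improve its score on weakly dependent data. The data form a stationary Markov chain with transition density $1+rk$ relative to its marginal law, where $k$ is a fixed continuous kernel and $r$ is the maximal correlation of consecutive observations. The score is the expected logarithm of the likelihood estimate of a bootstrap particle filter with $N$ samples and multinomial resampling at every step. We prove that, as $r\to0$, there is a critical size $N\sim\theta^*/r$. Below it, no hidden Markov model on any state space scores higher than the memoryless model, at any sequence length. Above it, a finite-state model does so on long sequences. For reversible data, $\theta^*=1.2024\ldots$ is half the first zero of the Bessel function $J_0$. In general $\theta^*$ lies between this number and $\sqrt2$, and both ends occur. We also determine the best attainable score, to leading order, when $N$ is proportional to $1/r$.

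**Keywords:** any-time algorithms, Bessel functions, hidden Markov models, lower bounds, Monte Carlo methods, particle filters

## 1 Introduction

Hidden Markov models with continuous states can rarely be evaluated exactly. The usual remedy is to represent the state by $N$ samples, which are repeatedly propagated, weighted and resampled [7]. Thrun and Langford [19] combined this technique with non-parametric learning in their *Monte Carlo hidden Markov models* (MCHMMs). A trained MCHMM can be run with whatever $N$ the user can afford, and their Figure 8 shows how the log score depends on this choice. Their theory concerns $N\to\infty$, and their conclusion asks what to expect from finite sample sets.

For a fixed, well-mixing model, the loss in log score is known to be of order $1/N$ per step [2, 4]. A learner, however, chooses the model. A continuous state space leaves it great freedom to choose one that suits the sampler, even at the expense of describing the data correctly. A limit on what training can achieve must therefore hold for all models at once.

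This paper proves a sharp limit of this kind for weakly dependent Markov data. Consider a binary symmetric Markov chain whose consecutive values have a small correlation $r$. If $N\le1.20/r$, then no hidden Markov model has a higher expected $N$-sample log score than the one that treats the data as coin flips. This holds whatever its state space, its densities, or the amount of data it was trained on. If $N\ge1.21/r$, some finite-state model scores higher on long sequences. The exact constant is half the first zero of $J_0$, and it is the same for every reversible chain in the class we study.

The threshold has a simple origin. Samples learn about the data only by being selected, and selection requires that they make different predictions. The benefit is proportional to $r$ times the variance of these predictions, while the resulting noise costs $1/N$ times that variance. A random choice that takes effect $n$ steps later is exposed to $n+1$ rounds of sampling, which leads to the Bessel recurrence. The main work is to show that nothing escapes this accounting, including models with unbounded weights or arbitrarily long memory.

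Section 2 defines the data and the score. Section 3 introduces and evaluates the critical constant. Section 4 states the threshold results and proves the bounds that hold for all models, and Section 5 constructs models that attain them. Section 6 reviews earlier work, and Section 7 concludes.

## 2 Scoring Models with Finite Sample Sets

### 2.1 The Data

Let $p$ be a Borel probability measure on a compact metric space, which may be a finite alphabet. Let $k(y,y')$ be continuous and integrate to zero against $p$ in each argument. Write

$$(Kf)(y)=\int k(y,y')f(y')\,p(dy'),\qquad B=\max|k|.$$

We normalize $K$ to have norm one on $L^2(p)$, so its singular values are $1=\sigma_1\ge\sigma_2\ge\cdots$.

The observations $O_1,O_2,\ldots$ form a stationary Markov chain. Given the past, $O_t$ has density

$$q_t(y)=1+r\,k(O_{t-1},y),\qquad q_1=1,$$

with respect to $p$. Thus $r$ is the maximal correlation of consecutive observations. We assume $0<rB\le1/6$ throughout.

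One example is $k(y,y')=yy'$ on $\{-1,1\}$. Another is $k(y,y')=2\cos(y'-y-\omega)$ on the circle, which describes a faint tendency to rotate. In both, $p$ is uniform.

### 2.2 Models and Their Gain

A *model* $\lambda=\{\pi,\mu,\nu\}$ consists of an initial law $\pi$ and a transition kernel $\mu$ on an arbitrary measurable state space, and a jointly measurable observation density $\nu(y\mid x)$ with respect to $p$. Nothing else is assumed. In particular, the state may contain a clock or its own entire history. We write $\eta f$ for $\int f\,d\eta$, and $\mu f(x)$ for $\int f(x')\mu(dx'\mid x)$.

The forward pass of an MCHMM [19, Table 1] is the bootstrap filter. Start from $\eta_1=\pi$. At time $t$, draw $N$ independent samples from $\eta_t$ and let $\hat\eta_t$ be their empirical law. Set

$$w_t(y)=\hat\eta_t\,\nu(y\mid\cdot),\qquad \eta^y_{t+1}f=\frac{\hat\eta_t\big(\nu(y\mid\cdot)\,\mu f\big)}{w_t(y)},\qquad \eta_{t+1}=\eta_{t+1}^{O_t}.\tag{1}$$

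Where $w_t(y)=0$, put $\eta_{t+1}^y=\hat\eta_t\mu$. Since $\nu(\cdot\mid x)$ integrates to one,

$$\int w_t(y)\,\eta^y_{t+1}f\;p(dy)=\hat\eta_t\mu f.\tag{2}$$

The standard estimate of the likelihood is $\prod_tw_t(O_t)$. We take its logarithm as the log score, for which [19] gives no formula. The *gain* of $\lambda$ is

$$G_T(\lambda)=\sum_{t=1}^TE\log w_t(O_t)\in[-\infty,\infty),$$

where the expectation is over both data and samples. The *memoryless model* $\nu\equiv1$ has gain zero for every $N$. Measuring densities against $p$ has simply subtracted its score.

## 3 The Critical Constant

This section defines a variational problem that involves only $k$. Section 4 connects it to the filter.

Let $H$ be the space of real mean-zero functions in $L^2(p)$. A *profile* is a sequence $c=(c_0,c_1,\ldots)$ of random elements of $H$, on a common probability space, with finite energy

$$\mathcal E(c)=\sum_{n\ge0}(n+1)\,E\|c_n\|^2.$$

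One should think of $c_n$ as the effect of a sample's random choice on its prediction $n$ steps later. Define kernels in $L^2(p\otimes p)$ by

$$C_j(y,y')=\sum_{n\ge0}E\,c_n(y)c_{n+j}(y')\qquad(j\ge1),$$

and set

$$\mathcal J_\theta(c)=\theta\langle k,C_1\rangle-\tfrac12\mathcal E(c)-\tfrac12\sum_{j\ge1}\|C_j\|^2,$$

$$\Phi(\theta)=\sup_c\mathcal J_\theta(c),\qquad \theta^*=\inf_{c:\ \langle k,C_1\rangle>0}\frac{\mathcal E(c)}{2\langle k,C_1\rangle}.$$

Let $\kappa=1.2024\ldots$ be half the first positive zero of $J_0$.

**Theorem 1 (Value of the Critical Constant).** *For $\theta\ge0$, we have $\Phi(\theta)>0$ if and only if $\theta>\theta^*$, and*

$$\tfrac12\sum_i(\theta\sigma_i-\sqrt2)_+^2\;\le\;\Phi(\theta)\;\le\;\tfrac12\sum_i(\theta\sigma_i-\kappa)_+^2.\tag{3}$$

*Hence $\kappa\le\theta^*\le\sqrt2$. If $K$ has a complex eigenvalue of modulus one, then $\theta^*=\kappa$. If $K^2=0$, then $\theta^*=\sqrt2$.*

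The eigenvalue condition holds whenever $K$ is normal. It therefore covers all reversible chains and all random walks on the circle.

The proof uses two lemmas. Call a profile *simple* if only finitely many $c_n$ are non-zero, each $c_n$ takes finitely many values, these values are Lipschitz functions, and $Ec_n=0$.

**Lemma 1.** *$\mathcal J_\theta$ is finite, and $\Phi(\theta)$ is its supremum over simple profiles.*

*Proof.* For profiles $c,c'$ on one probability space, let $a_n^2=E\|c_n\|^2$ and $a_n'^2=E\|c_n'\|^2$. Young's convolution inequality gives

$$\Big(\sum_j\Big\|\sum_nE\,c_n\otimes c'_{n+j}\Big\|^2\Big)^{1/2}\le\|a\|_{4/3}\|a'\|_{4/3}.$$

Hölder's inequality gives $\|a\|_{4/3}^{4/3}\le\mathcal E(c)^{2/3}\big(\sum_n(n+1)^{-2}\big)^{1/3}$. So $\mathcal J_\theta$ is finite and continuous in the norm $\mathcal E^{1/2}$. Finite sequences of finitely-valued Lipschitz elements are dense in this norm. Multiplying all $c_n$ by one independent random sign centers them without changing $\mathcal J_\theta$. □

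**Lemma 2.** *Every real sequence with $\sum_n(n+1)a_n^2<\infty$ satisfies*

$$2\kappa\sum_{n\ge0}a_na_{n+1}\le\sum_{n\ge0}(n+1)a_n^2,$$

*with equality for $a_n=J_{n+1}(2\kappa)$.*

*Proof.* Put $z_n=J_{n+1}(2\kappa)$, so that $z_{-1}=0$. The first positive zero of $J_n$ increases with $n$, so $z_n>0$ for $n\ge0$. Also, $z_n$ decays faster than exponentially and satisfies $z_{n-1}+z_{n+1}=(n+1)z_n/\kappa$ [20]. Now sum the inequalities

$$2a_na_{n+1}\le\frac{z_{n+1}}{z_n}a_n^2+\frac{z_n}{z_{n+1}}a_{n+1}^2,$$

each of which is an equality when $a=z$. □

*Proof of Theorem 1.* If $\theta\le\theta^*$, then $\mathcal J_\theta\le0$. If $\theta>\theta^*$, choose $c$ with $\theta\langle k,C_1\rangle>\mathcal E(c)/2$ and scale it down. The last term of $\mathcal J_\theta$ is quartic, so $\mathcal J_\theta$ becomes positive.

Let $s_i$ be the singular values of $C_1$. The triangle inequality for the trace norm and Lemma 2 give

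$$\sum_is_i\le\sum_n\big(E\|c_n\|^2\,E\|c_{n+1}\|^2\big)^{1/2}\le\frac{\mathcal E(c)}{2\kappa}.$$

By von Neumann's trace inequality, $\mathcal J_\theta(c)\le\sum_i(\theta\sigma_is_i-\kappa s_i-s_i^2/2)$. Maximizing over $s_i\ge0$ proves the upper bound in (3).

For the lower bound, take a singular value decomposition $k=\sum_i\sigma_if_i\otimes g_i$ and independent signs $\chi_i$. With $s_i=(\theta\sigma_i-\sqrt2)_+$, let

$$c_0=2^{1/4}\sum_i\chi_i\sqrt{s_i}\,f_i,\qquad c_1=2^{-1/4}\sum_i\chi_i\sqrt{s_i}\,g_i,$$

and let all other $c_n$ vanish. Then $C_1=\sum_is_if_i\otimes g_i$ and $\mathcal E(c)=2\sqrt2\sum_is_i$. So $\mathcal J_\theta(c)=\frac12\sum_is_i^2$.

Suppose $Kf=\omega f$ with $|\omega|=\|f\|=1$. Take a uniform phase $U$ and set $c_n=\sqrt2\,z_n\operatorname{Re}(e^{iU}\omega^{-n}f)$, with $z_n$ as in Lemma 2. Then $E\|c_n\|^2=z_n^2$ and $E\langle c_n,Kc_{n+1}\rangle=z_nz_{n+1}$. Hence $\theta^*\le\kappa$.

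Finally, suppose $K^2=0$. The ranges of $K$ and $K^*$ are then orthogonal. If $P$ and $P'$ project onto their closures,

$$\langle c_n,Kc_{n+1}\rangle\le\|Pc_n\|\,\|P'c_{n+1}\|\le\frac{(n+1)\|Pc_n\|^2+(n+2)\|P'c_{n+1}\|^2}{2\sqrt2}.$$

Taking expectations and summing gives $\theta^*\ge\sqrt2$. □

## 4 Error Analysis and Threshold Results

### 4.1 The Critical Sample Set Size

We can now state the central results. All three concern the data of Section 2.1 and the filter (1). Their proofs occupy the rest of this section and Section 5.

**Theorem 2 (Threshold Theorem).** *Fix $k$ and $0<\theta_-<\theta^*<\theta_+$. There is $r_0>0$ such that the following holds for all $r\le r_0$.*

*(a) If $N\le\theta_-/r$, then $G_T(\lambda)\le0$ for every model $\lambda$ and every $T$.*

*(b) If $N\ge\theta_+/r$, then some finite-state model has $\liminf_TG_T(\lambda)/T>0$. Its number of states depends only on $k$ and $\theta_+$.*

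**Theorem 3 (Optimal Gain).** *Fix $k$, and let $N\to\infty$ with $Nr\to\theta<\infty$. Then*

$$N^2\sup_{\lambda,T}\frac{G_T(\lambda)}T\longrightarrow\Phi(\theta)\qquad\text{and}\qquad N^2\sup_{\lambda\text{ finite-state}}\ \liminf_{T\to\infty}\frac{G_T(\lambda)}T\longrightarrow\Phi(\theta).$$

The third result has a crude constant but involves no limit.

**Theorem 4.** *For every $N\ge1$, if $rB\le10^{-3}/N$, then $G_T(\lambda)\le0$ for every $\lambda$ and $T$.*

In the regime of Theorem 2(a), the expected $N$-sample score on an independent validation sequence is thus maximized by the memoryless model. No choice of density trees, shrinkage or stopping time can change this. Above the threshold, (3) says that the sampler in effect lowers each singular value $r\sigma_i$ by between $\kappa/N$ and $\sqrt2/N$.

**Corollary.** *For the binary symmetric chain, let $N\to\infty$ with $Nr\to\theta>0$. The best gain per step, divided by the mutual information of consecutive observations, converges to a number between $(1-\sqrt2/\theta)_+^2$ and $(1-\kappa/\theta)_+^2$.*

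*Proof of the corollary.* Here $K$ has rank one, and the mutual information is $r^2/2+O(r^3)$. Apply Theorem 3 and (3). □

### 4.2 A Change of Measure

Fix $\lambda$ and $T$. Let $\mathcal F_t$ be generated by $O_1,\ldots,O_{t-1}$ and the samples up to time $t$. Given $\mathcal F_t$, the observation $O_t$ has density $q_t$. Define

$$\psi(z)=z-1-\log z,\qquad \ell_t=\int\psi(w_t)\,dp,\qquad D=\sum_{t=1}^TE\,\ell_t.$$

Thus $\ell_t$ is the Kullback–Leibler divergence of $p$ from the filter's prediction $w_tp$. Pinsker's inequality gives

$$\|w_t-1\|_1^2\le2\ell_t.\tag{4}$$

Since $\log z=z-1-\psi(z)$ and $q_t\ge1-rB$,

$$G_T\le R-(1-rB)D,\qquad R=\sum_{t=1}^TE\int(q_t-1)(w_t-1)\,dp.\tag{5}$$

If $D=\infty$, then $G_T=-\infty$, and if $D=0$, then $G_T=0$. We therefore assume $0<D<\infty$.

We will bound every error term in the benefit $R$ by a multiple of $D$. This is what yields $G_T\le0$, rather than merely a small gain. The first tool replaces the true law of $O_t$ by the filter's prediction, under which (2) is available.

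**Lemma 3.** *Let $rB\le\delta\le1/3$, and let $F$ be an $\mathcal F_t$-measurable random function with $|F|\le F_{\max}$. Then*

$$\Big|E\int Fw_t\,dp-E\,F(O_t)\Big|\le3\delta\,E|F(O_t)|+\frac{4F_{\max}}\delta\,E\ell_t.$$

*Proof.* We have $\psi(z)\ge(z-1)^2/(2\max\{1,z\})$. Hence $|z-1|\le4\psi(z)/\delta$ whenever $|z-1|>\delta$. Since $|q_t-1|\le\delta$ and $q_t\ge2/3$,

$$|q_t-w_t|\le2\delta+4\psi(w_t)/\delta\le3\delta q_t+4\psi(w_t)/\delta.$$

Multiply by $|F|$ and integrate. □

### 4.3 The Benefit of Selection

For a state $x$, let $u_j(x)\in L^1(p)$ be the model's density for the observation $j$ steps later, minus one. Then

$$u_{j+1}=\mu u_j,\qquad\|u_j\|_1\le2,\qquad\hat\eta_tu_0=w_t-1.$$

Put $M_j=\sum_{t\le T-j}E\,\hat\eta_t\big(\|u_j\|_1^2\big)$.

**Lemma 4.** *$M_0\le30ND$, and $M_j\le222\,(3/2)^jND$ for all $j$.*

*Proof.* Condition on $\eta_t$. Let $U_1,\ldots,U_N$ be the values of $u_0$ at the samples, and let $m$ be their common expectation. Put $S^2=E\|w_t-1\|_1^2$, so that $\|m\|_1\le S$. Let $V_i=U_i-U_i'$ with independent copies $U_i'$. Then $E\|\sum_iV_i\|_1^2\le4N^2S^2$.

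For independent signs $\chi_i$, Khintchine's inequality states that $E|\sum_i\chi_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ [18]. Together with Minkowski's inequality, it gives

$$E_\chi\Big\|\sum_i\chi_iV_i\Big\|_1\ge\frac1{\sqrt2}\int\Big(\sum_iV_i^2\Big)^{1/2}dp\ge\Big(\frac12\sum_i\|V_i\|_1^2\Big)^{1/2}.$$

The $V_i$ are independent and symmetric, so $E\|U_1-m\|_1^2\le E\|V_1\|_1^2\le8NS^2$. It follows that

$$E\|U_1\|_1^2\le(\sqrt{8N}+1)^2S^2\le15NS^2.$$

With (4), this bounds $M_0$.

For $j\ge1$, Jensen's inequality gives $\|u_j\|_1^2\le\mu(\|u_{j-1}\|_1^2)$. Apply (2), and then Lemma 3 with $\delta=1/6$ and $F_{\max}=4$. This yields $M_j\le\frac32M_{j-1}+96D$. Hence $M_j\le(3/2)^j(M_0+192D)$. □

From here on, $O(\cdot)$ and $o(\cdot)$ in Section 4 refer to $N\to\infty$ with $Nr$ bounded. They are uniform in $\lambda$ and $T$.

**Lemma 5.** *For every $N$,*

$$|R|\le423\,ND\sum_{j\ge1}(5rB/4)^j.\tag{6}$$

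*Moreover,*

$$R=r\sum_{t<T}E\,\hat\eta_t\langle u_0,Ku_1\rangle+O(D/\sqrt N).\tag{7}$$

*Proof.* Let $\Delta_{t,j}^y=\eta^y_{t+1}u_{j-1}-\hat\eta_tu_j\in L^1(p)$ be the change in a forecast caused by observing $y$. It is a difference of two densities, so $\|\Delta^y_{t,j}\|_1\le2$. By (1),

$$w_t(y)\,\Delta^y_{t,j}(y')=\hat\eta_t\big(u_0(y)u_j(y')\big)-\hat\eta_tu_0(y)\;\hat\eta_tu_j(y').\tag{8}$$

Cauchy–Schwarz gives

$$\sum_{t\le T-j}E\int w_t(y)\|\Delta^y_{t,j}\|_1\,p(dy)\le2\sqrt{M_0M_j}.$$

Lemma 3 with $\delta=1/6$, followed by Lemma 4, now yields

$$\sum_{t\le T-j}E\|\Delta^{O_t}_{t,j}\|_1\le4\sqrt{M_0M_j}+96D\le423\,(5/4)^jND.\tag{9}$$

Define

$$R_{t,j}=E\big[(K^j\hat\eta_{t+1}u_{j-1})(O_t)\big],\qquad S_{t,j}=E\big[(K^j\Delta^{O_t}_{t,j})(O_t)\big],\qquad R_{0,j}=0.$$

Then $R=r\sum_{t<T}R_{t,1}$. In $R_{t,j}$ we may replace $\hat\eta_{t+1}$ by its conditional mean $\eta_{t+1}$.

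The function $f=K^j\hat\eta_tu_j$ is $\mathcal F_t$-measurable and has $p$-mean zero. So $E[f(O_t)\mid\mathcal F_t]$ equals $r(Kf)(O_{t-1})$ for $t\ge2$ and vanishes for $t=1$. Therefore $R_{t,j}=S_{t,j}+rR_{t-1,j+1}$, and

$$R=\sum_{j\ge1}r^j\sum_{t\le T-j}S_{t,j}.$$

Since $\|K^jf\|_\infty\le B^j\|f\|_1$, inequality (9) proves (6). It also shows that the terms with $j\ge2$ contribute $O(D/N)$.

For $j=1$, apply Lemma 3 to $F(y)=(K\Delta^y_{t,1})(y)$ with $\delta=N^{-1/2}$. By (8) and (9),

$$\sum_{t<T}S_{t,1}=\sum_{t<T}E\big[\hat\eta_t\langle u_0,Ku_1\rangle-\langle w_t-1,K\hat\eta_tu_1\rangle\big]+O(\sqrt N\,D).$$

By (4), the subtracted terms have absolute sum at most $B\sqrt{2DM_1}=O(\sqrt N\,D)$. Multiplying by $r$ gives (7). □

*Proof of Theorem 4.* If $rB\le10^{-3}/N$, then (6) gives $|R|\le0.53D$. Apply (5). □

### 4.4 The Cost of Sampling

To obtain the sharp constant, we pass from $L^1$ to finitely many bounded features.

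Fix $0<\zeta<1$. Choose a finite partition of the observation space such that $k$ is almost everywhere within $\zeta$ of its block averages. Let $e=(e_1,\ldots,e_d)$ be an orthonormal basis of the functions in $H$ that are constant on the cells, and let $b\ge1$ bound $|e|$. The block-averaged kernel is $e(y)^\top Ae(y')$, where $A_{il}=\langle e_i,Ke_l\rangle$. We identify $\mathbb R^d$ with the span of $e$. Matrix norms and inner products are those of Frobenius.

Define $h_j(x)=\int e\,u_j(x)\,dp\in\mathbb R^d$. Then $h_{j+1}=\mu h_j$ and $|h_j|\le b\min\{1,\|u_j\|_1\}$. Set

$$V(i,j)=\sum_{t\le T-\max\{i,j\}}E\,\hat\eta_t(h_ih_j^\top),\qquad v_j=\operatorname{tr}V(j,j).$$

Lemma 4 gives $V(i,j)=O(ND)$ for fixed $i,j$, as well as $\sqrt{M_0M_1}\le100ND$. Thus (5) and (7) imply

$$\frac{G_T}D\le Nr\,\frac{\langle A,V(0,1)\rangle}{ND}-1+100Nr\zeta+o(1).\tag{10}$$

The next lemma shows that $D$ pays separately for the forecasts at every horizon.

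**Lemma 6.** *For fixed $L$ and fixed $d\times d$ matrices $\Lambda_1,\ldots,\Lambda_L$,*

$$(2+o(1))D\ge\frac1N\sum_{j=0}^Lv_j+\sum_{j=1}^L\Big(\frac2N\langle\Lambda_j,V(0,j)\rangle-(1+o(1))\frac T{N^2}\|\Lambda_j\|^2\Big).$$

*Proof.* Put $\varepsilon=N^{-1/3}$. We use the convex Huber function

$$\phi(z)=\max_{|a|\le\varepsilon}\big(2a\cdot z-|a|^2\big)=|z|^2-(|z|-\varepsilon)_+^2.$$

It satisfies $0\le\phi(z)\le2\varepsilon|z|$, and its maximizer $a^*(z)$ satisfies $|a^*(z)|^2\le\phi(z)$. Let

$$Q_j=\sum_{t\le T-j}E\,\phi(\hat\eta_th_j),\qquad Q_j^-=\sum_{t\le T-j}E\,\phi(\eta_th_j).$$

*Step 1: prediction.* For $|g|<1$ and $z\ge0$,

$$g(z-1)\le\psi(z)-g-\log(1-g)\le\psi(z)+\frac{g^2}{2(1-|g|)}.$$

Take $z=w_t(y)$ and $g=a\cdot e(y)/(1+\varepsilon b)$ with $|a|\le\varepsilon$, and integrate against $p$. The result is $2a\cdot\hat\eta_th_0-|a|^2\le2(1+\varepsilon b)\ell_t$. Hence

$$Q_0\le(2+o(1))D.\tag{11}$$

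*Step 2: sampling.* Condition on $\eta_t$. Write $m=\eta_th_j$, $Z=\hat\eta_th_j-m$ and $\sigma^2=\eta_t|h_j-m|^2\le b^2$. Put $\gamma=4b^2/(N\varepsilon^2)$, so that $1/N\le\gamma=o(1)$. We claim that

$$E\,\phi(m+Z)\ge(1-\gamma)\Big(\phi(m)+\frac{\eta_t|h_j|^2}N\Big).\tag{12}$$

If $|m|>\varepsilon/2$, then $\eta_t|h_j|^2/N\le b^2/N\le\gamma\phi(m)$, and (12) follows from Jensen's inequality.

If $|m|\le\varepsilon/2$, then $(|m+Z|-\varepsilon)_+\le(|Z|-\varepsilon/2)_+\le|Z|^2/(2\varepsilon)$. Expanding the fourth moment of a sample mean gives $E|Z|^4\le7b^2\sigma^2/N^2$. Hence

$$E\,\phi(m+Z)\ge|m|^2+(1-\gamma)\sigma^2/N,$$

which implies (12) because $\gamma\ge1/N$. Summing (12) over $t$ gives

$$Q_j\ge(1-o(1))\big(Q_j^-+v_j/N\big).\tag{13}$$

*Step 3: selection.* Let $j\ge1$, $\Lambda=\Lambda_j$ and $m=\hat\eta_th_j$. Put $\rho=b\|\Lambda\|/(N\varepsilon)=o(1)$ and

$$a_0=(1-\rho)a^*(m),\qquad a(y)=a_0+\Lambda^\top e(y)/N.$$

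Then $|a(y)|\le\varepsilon$. Use $a(y)$ in the definition of $\phi(\eta^y_{t+1}h_{j-1})$. By (1) and (2),

$$\begin{aligned}\int w_t(y)\,\phi(\eta^y_{t+1}h_{j-1})\,p(dy)\ \ge\ &2a_0\cdot m-|a_0|^2+\frac2N\hat\eta_t(h_0^\top\Lambda h_j)\\&-\frac2N(\hat\eta_th_0)^\top\Lambda a_0-\frac1{N^2}\int w_t|\Lambda^\top e|^2\,dp.\end{aligned}$$

The first two terms on the right sum to at least $(1-\rho)\phi(m)$. By (4), the fourth has absolute value at most $\|\Lambda\|\big(2b^2\ell_t+\phi(m)\big)/N$. Since $\|w_t-1\|_1\le1/N+N\ell_t$, the last integral is at most $\|\Lambda\|^2(1+b^2/N+b^2N\ell_t)$.

For the left side, Lemma 3 with $\delta=\sqrt\varepsilon$ and $F_{\max}=2\varepsilon b$ bounds the expectation by

$$(1+3\sqrt\varepsilon)\,E\,\phi(\eta_{t+1}h_{j-1})+8b\sqrt\varepsilon\,E\ell_t.$$

Summing over $t\le T-j$ gives

$$(1+o(1))Q_{j-1}^-+o(D)\ge(1-o(1))Q_j+\frac2N\langle\Lambda_j,V(0,j)\rangle-(1+o(1))\frac T{N^2}\|\Lambda_j\|^2.\tag{14}$$

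*Step 4: summation.* Inequalities (11), (13), and (14) with $\Lambda_j=0$ show inductively that $Q_j$ and $Q_j^-$ are $O(D)$ for $j\le L$. The factors $1\pm o(1)$ multiplying these quantities and $v_j/N$ therefore cause only errors $o(D)$. Now chain (11), (13) and (14) with the given $\Lambda_j$, and use $Q_L^-\ge0$. □

### 4.5 Implications for the Gain

We next show that every sequence of models gives rise to a profile.

**Lemma 7.** *Consider any sequence of models and lengths with $N\to\infty$, $Nr$ bounded and $0<D<\infty$. There are a subsequence and a profile $c$ with values in the span of $e$ such that*

$$\frac{V(0,j)}{ND}\to C_j\quad(j\ge1),\qquad\mathcal E(c)\le2.$$

*If also $N^2D/T\to\tau<\infty$, then $\mathcal E(c)+\tau\sum_j\|C_j\|^2\le2$.*

*Proof.* Choose a subsequence along which $V(i,j)/(ND)\to W(i,j)$ for all $i,j$. Write $h_{t,i}=h_i\mathbf 1\{t+i\le T\}$, so that

$$V(i,j)=\sum_{t=1}^TE\,\eta_t(h_{t,i}h_{t,j}^\top),\qquad\mu h_{t,i}=h_{t-1,i+1}.$$

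In particular, $W$ is a positive semidefinite kernel.

For $t\ge2$, replace $\eta_t$ by $\hat\eta_{t-1}\mu$ in this sum. By (2), Lemma 4, and Lemma 3 with $\delta=N^{-1/2}$, the total error is $O(\sqrt N\,D)$. Splitting second moments under $\mu$ into means and covariances gives

$$V(i,j)-V(i+1,j+1)=\pi(h_{1,i}h_{1,j}^\top)+\sum_{t=2}^TE\,\hat\eta_{t-1}\operatorname{Cov}_\mu(h_{t,i},h_{t,j})+O(\sqrt N\,D).$$

Apart from the error term, the right side is positive semidefinite as a kernel in $(i,j)$. So $W(i,j)-W(i+1,j+1)$ is positive semidefinite. It therefore equals $E\,c_ic_j^\top$ for a centered Gaussian sequence $c$ in $\mathbb R^d$.

Lemma 6 with all $\Lambda_j=0$ gives $\sum_j\operatorname{tr}W(j,j)\le2$. By Cauchy–Schwarz, $W(i+n,j+n)\to0$ as $n\to\infty$. Hence $W(i,j)=\sum_{n\ge0}E\,c_{i+n}c_{j+n}^\top$, and

$$W(0,j)=C_j,\qquad\sum_{j\ge0}\operatorname{tr}W(j,j)=\mathcal E(c).$$

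The last claim is now clear for $\tau=0$. For $\tau>0$, apply Lemma 6 with $\Lambda_j=\tau C_j$, divide by $D$, and let first $N$ and then $L$ tend to infinity. □

For this profile, $\langle A,C_1\rangle=\langle k,C_1\rangle$. If $Nr\to\theta$, then (10) gives, along the subsequence,

$$\limsup G_T/D\le\theta\langle k,C_1\rangle-1+100\theta\zeta.\tag{15}$$

*Proof of Theorem 2(a).* Suppose the claim fails. Then there are models with positive gain along a sequence with $r\to0$ and $Nr\to\theta\le\theta_-$. Theorem 4 forces $N\to\infty$. Choose $\zeta$ with $100\theta\zeta<1-\theta/\theta^*$, and apply Lemma 7. The definition of $\theta^*$ gives

$$\langle k,C_1\rangle\le\frac{\mathcal E(c)}{2\theta^*}\le\frac1{\theta^*}.$$

So the right side of (15) is negative, a contradiction. □

*Proof of the upper bound in Theorem 3.* Since $\Phi\ge0$, it suffices to consider a sequence of models and lengths with $G_T>0$. Pass to a subsequence along which $N^2G_T/T$ tends to its upper limit. By (4) and (5),

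$$\tfrac56D\le R\le rB\sqrt{2TD},$$

so $D\le3r^2B^2T$. We may thus assume $N^2D/T\to\tau\le3\theta^2B^2$. Lemma 7 and (15) give

$$\begin{aligned}\lim\frac{N^2G_T}T&\le\tau\Big(\theta\langle k,C_1\rangle-\tfrac12\mathcal E(c)-\tfrac\tau2\sum_j\|C_j\|^2\Big)+100\theta\zeta\tau\\&=\mathcal J_\theta(\sqrt\tau\,c)+100\theta\zeta\tau\ \le\ \Phi(\theta)+300\theta^3B^2\zeta.\end{aligned}$$

Let $\zeta\to0$. □

## 5 Models That Attain the Bound

This section turns a simple profile into a model. Let $c=(c_0,\ldots,c_L)$ be simple, with $L\ge1$. Let $e$ now be an orthonormal basis of the span of its values, and again identify functions with their coordinate vectors.

Take independent copies $c^{(t)}$ of the whole tuple $c$. The state is the shift register

$$x_t=(c^{(t)},c^{(t-1)},\ldots,c^{(t-L)}),$$

and $\pi$ is its stationary law. The observation density is

$$\nu(y\mid x)=1+N^{-1/2}e(y)\cdot g_0(x),\qquad g_0(x_t)=\sum_{n=0}^Lc_n^{(t-n)}.\tag{16}$$

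For large $N$ it is Lipschitz in $y$ and bounded below by $1/2$.

This model has finitely many states. It can also be realized on the state space $[0,1]$ with densities that are smooth in the state. To do so, represent the states by smooth bump densities with disjoint supports, and interpolate $\mu$ and $\nu$ between the bumps with a partition of unity. The law of the score is unchanged.

**Lemma 8.** *Let $N\to\infty$ and $r\to0$, at any relative rates. For the model (16), uniformly in $s>L$,*

$$N^2E\log w_s(O_s)=Nr\big(\langle k,C_1\rangle+o(1)\big)-\tfrac12\mathcal E(c)-\tfrac12\sum_j\|C_j\|^2+o(1).$$

*Proof.* Put $g_j=\mu^jg_0$, so that $g_j(x_t)=\sum_{n=0}^{L-j}c_{n+j}^{(t-n)}$. Then

$$\pi g_j=0,\qquad\pi(g_0g_j^\top)=C_j\quad(j\ge1),\qquad\sum_{j=0}^L\pi|g_j|^2=\mathcal E(c).$$

Let $f$ be a fixed function of the state. A sampling step changes its mean by $O(N^{-1/2})$ in $L^4$. A weighting step changes it by $O(N^{-1/2})$ surely. Since $\mu^{L+1}f=\pi f$ and $\eta_1=\pi=\pi\mu$, telescoping over at most $L+1$ steps gives

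$$\|\eta_tf-\pi f\|_{L^4}+\|\hat\eta_tf-\pi f\|_{L^4}=O(N^{-1/2})\quad\text{uniformly in }t.\tag{17}$$

By (1) and (17), for $1\le j\le L$,

$$\sqrt N\,(\eta_{t+1}g_{j-1}-\hat\eta_tg_j)=\frac{\operatorname{Cov}_{\hat\eta_t}(g_j,g_0)\,e(O_t)}{w_t(O_t)}=C_j^\top e(O_t)+O_{L^4}(N^{-1/2}).$$

Write $w_s=1+e\cdot m_s$, where $m_s=N^{-1/2}\hat\eta_sg_0$, and let $Z_j=\sqrt N(\hat\eta_{s-j}-\eta_{s-j})g_j$. We have $\eta_{s-L}g_L=0$, because $\mu g_L=0$ and $\pi g_L=0$. Telescoping again gives

$$Nm_s=\sum_{j=0}^LZ_j+\sum_{j=1}^LC_j^\top e(O_{s-j})+O_{L^4}(N^{-1/2}).\tag{18}$$

Given the entire observation sequence, $Z_L,\ldots,Z_0$ are martingale differences. They are therefore orthogonal to each other and to all functions of the data. They are bounded in $L^4$, and (17) gives $E|Z_j|^2=\pi|g_j|^2+o(1)$. Functions in $H$ evaluated at distinct observations have covariance $O(r)$. So (18) yields

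$$N^2E|m_s|^2=\mathcal E(c)+\sum_j\|C_j\|^2+o(1),$$

$$N\,E\big[(Ke)(O_{s-1})\cdot m_s\big]=\langle k,C_1\rangle+o(1),\qquad E|m_s|^3=O(N^{-3}).$$

Finally, $|e\cdot m_s|\le1/2$ for large $N$. Expanding the logarithm and integrating against $q_s$ gives

$$E\log w_s(O_s)=r\,E\big[(Ke)(O_{s-1})\cdot m_s\big]-\tfrac12(1+O(r))\,E|m_s|^2+O(E|m_s|^3),$$

which proves the lemma. □

*Proof of the lower bound in Theorem 3.* The first $L$ steps have bounded gain and are negligible as $T\to\infty$. So if $Nr\to\theta$, Lemma 8 shows that $N^2\liminf_TG_T/T\to\mathcal J_\theta(c)$. Take the supremum over simple profiles and use Lemma 1. □

*Proof of Theorem 2(b).* By Theorem 1 and Lemma 1, some simple profile has $\mathcal J_{\theta_+}(c)>0$. In particular, $\langle k,C_1\rangle>0$. If $r$ is small and $N\ge\theta_+/r$, then $N$ is large, and the right side in Lemma 8 is at least $\mathcal J_{\theta_+}(c)-o(1)>0$. □

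## 6 Related Work

The closest quantitative results are those of Cérou, Del Moral and Guyader [4] and of Bérard, Del Moral and Doucet [2]. Under bounded weight ratios and mixing conditions, the latter prove a log-normal limit for the likelihood estimate of a fixed model, with bias of order $T/N$. The telescoping (18) into local sampling errors is standard in that theory [6]. Lemma 6 is a one-sided counterpart of its variance formulas for the data of Section 2.1. It needs no condition on the model, which is essential here because the optimal model changes with $N$.

Maddison et al. [13], Naesseth et al. [15] and Le et al. [11] train models by maximizing the expected logarithm of a particle filter's likelihood estimate. Maddison et al. relate its bias to its variance, and they point out that a loose objective can reduce the capacity of the learned model. For the bootstrap filter on weakly dependent Markov data, Theorems 2 and 3 find the global maximum of this objective and the point at which the hidden state stops contributing. We know of no earlier threshold of this kind.

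Familiar lower bounds on sample sizes concern a given target and a given sampler. Examples are the results for high-dimensional filters [3], for importance sampling [5], and for sequential Monte Carlo samplers [12]. They do not allow the model to be redesigned. Hidden Markov models close to independence are also studied in [1], where the obstacle is a shortage of data. The threshold found here persists with unlimited training data.

The filter (1) is a Wright–Fisher population under fluctuating selection, and several ideas come from that setting. It is classical that drift overwhelms selection weaker than $1/N$ [10]. Identity (8) is Price's covariance equation [16]. Hledík, Barton and Tkačik [8] bound the information that selection accumulates in terms of its cost. Transitions between optimal strategies in random environments are analyzed in [14, 17], for populations large enough to ignore drift.

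Among the other tools, the truncation $\phi$ is Huber's [9]. Lemma 4 uses the standard argument that $L^1$ has cotype two, Lemma 7 is a form of the Wold decomposition, and Lemma 2 is the usual positive-solution argument for a Jacobi matrix.

## 7 Conclusion

We have found how far the sample set of an MCHMM can be reduced before its hidden state stops helping. On Markov data with a fixed continuous kernel and small maximal correlation $r$, the critical size is asymptotic to $\theta^*/r$, with $\theta^*=1.2024\ldots$ in the reversible case. Below it, no model has a higher expected log score than the memoryless one. Above it, a shift register does, and shift registers attain the optimal gain to leading order when $N$ is proportional to $1/r$.

These results concern the expected log score, not classification error. They also depend on the samples being propagated before the observation is read, as they are in [19]. On a finite alphabet, a proposal that copies the current observation into the state evaluates a Markov chain exactly with one sample. Two questions remain open: the exact threshold at each small $N$, where Theorem 4 gives only a crude bound, and the constant for resampling schemes with lower variance.

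## References

[1] K. Abraham, Z. Naulet, and E. Gassiat. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.

[2] J. Bérard, P. Del Moral, and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. *Electronic Journal of Probability*, 19, 2014.

[3] P. Bickel, B. Li, and T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. *IMS Collections*, 3, 2008.

[4] F. Cérou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 2011.

[5] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

[6] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[7] N. J. Gordon, D. J. Salmond, and A. F. M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F*, 140, 1993.

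[8] M. Hledík, N. Barton, and G. Tkačik. Accumulation and maintenance of information in evolution. *Proceedings of the National Academy of Sciences*, 119, 2022.

[9] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

[10] M. Kimura. On the probability of fixation of mutant genes in a population. *Genetics*, 47, 1962.

[11] T. A. Le, M. Igl, T. Rainforth, T. Jin, and F. Wood. Auto-encoding sequential Monte Carlo. In *International Conference on Learning Representations*, 2018.

[12] Y. Le Fay, N. Chopin, and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.

[13] C. J. Maddison, D. Lawson, G. Tucker, N. Heess, M. Norouzi, A. Mnih, A. Doucet, and Y. W. Teh. Filtering variational objectives. In *Advances in Neural Information Processing Systems*, 2017.

[14] A. Mayer, T. Mora, O. Rivoire, and A. M. Walczak. Transitions in optimal adaptive strategies for populations in fluctuating environments. *Physical Review E*, 96:032412, 2017.

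[15] C. A. Naesseth, S. W. Linderman, R. Ranganath, and D. M. Blei. Variational sequential Monte Carlo. In *Artificial Intelligence and Statistics*, 2018.

[16] G. R. Price. Selection and covariance. *Nature*, 227, 1970.

[17] A. Skanata and E. Kussell. Evolutionary phase transitions in random environments. *Physical Review Letters*, 117:038104, 2016.

[18] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

[19] S. Thrun and J. Langford. Monte Carlo hidden Markov models. Technical Report CMU-CS-98-179, Carnegie Mellon University, 1998.

[20] G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, second edition, 1944.
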